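# Depth Scales of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many steps of stochastic gradient descent (SGD) a wide random network of depth $L$ needs to learn a given function at the best constant learning rate. Schoenholz et al. derived a depth scale $\xi_c$ for correlations between inputs and proposed that it governs trainability on every dataset. We prove a sharp form of this proposal and find where it fails. In the ordered phase, and for any amount of dropout, the number of steps is of order $e^{L/\xi_c}/L$. In the chaotic phase the same law holds once the dimension of the data reaches an explicit threshold. Below the threshold, the exponent first rises and then falls with the dimension. At the edge of chaos the threshold tends to six. Above dimension six, one formula holds uniformly across the transition, with or without dropout: the number of steps is of order $\min(L,\xi_c)^2e^{L/\xi_c}/L$.

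## 1 Introduction

The variances used to initialize a deep network can decide whether it learns at all. A theory of this effect should predict the cost of training from the architecture, and should say which features of the data enter the prediction.

Poole et al. (2016) found an ordered and a chaotic phase in wide random networks, separated by the line where a susceptibility $\chi_1$ equals one. Schoenholz et al. (2017) linearized the correlation of two inputs about its fixed point. They obtained a depth scale $\xi_c$ that diverges on this line and is kept finite by dropout. Their central claim, supported by experiments, is that networks are trainable up to a depth of a few times $\xi_c$, regardless of the data.

Later work cast doubt on this claim. The closest to ours is Xiao et al. (2020), who computed the neural tangent kernel of a fixed finite training set at large depth; see also Hayou et al. (2019) and Jacot et al. (2019). Its condition number grows exponentially in the ordered phase but stays bounded in the chaotic phase. There, predictions at new points decay over a different scale, $\xi_*=(\xi_c^{-1}+\log\chi_1)^{-1}$. Huang et al. (2019) reported that the depth scale of gradients also limits training. Recent papers treat scaling laws for dropout (Fernandez Sarmiento, 2026) and the transition at finite width (Tamai et al., 2023; Caesar, 2026). To our knowledge, matching bounds on the training time of SGD across the phase diagram were not known.

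We supply such bounds. First we replace the expansion about the fixed point by estimates that are uniform in the distance between the inputs and across the transition. We then reduce the training time to three numbers attached to the kernel and evaluate them. The outcome is Theorem 3. It proves the $\xi_c$ law for dropout on all the datasets we consider, and for the chaotic phase on data of high dimension. It disproves dataset independence in low dimension. The scale $\xi_*$ turns out to describe exactly one dimension, the hardest.

Several tools are borrowed. The power series of the correlation map appears in Daniely et al. (2016). Liang and Tran-Bach (2022) read it as a branching process, and they and Di Lillo et al. (2024) study spectra of the resulting covariance kernels. The reciprocal substitution in Appendix 7.1 is classical in branching theory (Athreya and Ney, 1972), and our first dimension threshold resembles the transition for harmonic moments found by Ney and Vidyashankar (2003). Haas et al. (2023) study kernels with a narrow peak on the diagonal. Our bias–variance decomposition is the usual one (Dieuleveut and Bach, 2016), but we must allow learning rates exponentially larger than the inverse of the kernel's diagonal. For finite datasets without dropout, our rates recover the condition numbers of Xiao et al., and we claim no novelty there.

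## 2 Background

Let $\phi$ be a nonconstant $C^3$ function that is bounded together with its first three derivatives, such as $\tanh$. The network has input dimension $N_0$, hidden widths $N_1=\dots=N_L=N$ with $L\ge2$, and scalar output $f_\theta=z^L$:
$$z^l=W^ly^l+b^l,\qquad y^{l+1}=\rho^{-1}p^{l+1}\odot\phi(z^l).$$
The masks $p^l$ have independent Bernoulli$(\rho)$ entries, so $\rho=1$ means no dropout. The trained parameters $\theta$ are the entries of $\sqrt{N_l}\,W^l/\sigma_w$ and $b^l/\sigma_b$. They start as independent standard Gaussians.

Fix a solution $q^*$ of $q=\sigma_w^2\rho^{-1}\mathbb E\phi(\sqrt qZ)^2+\sigma_b^2$, where $Z$ is standard Gaussian. Inputs $x$ are unit vectors, and $y^0$ is $x$ rescaled so that $z^0$ has variance $q^*$. With $\beta=\sigma_b^2/q^*$, two inputs start at correlation
$$c(x,x')=\beta+(1-\beta)\,x\cdot x'=1-\kappa|x-x'|^2,\qquad \kappa=(1-\beta)/2 .$$
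Under independent masks the mean field correlation obeys $c_0=c$ and $c_{l+1}=F(c_l)$, where
$$F(c)=\frac{\sigma_w^2\,\mathbb E\phi(u_1)\phi(u_2)+\sigma_b^2}{q^*}=\sum_{k\ge0}\pi_kc^k. \tag{1}$$
Here $u_1,u_2$ are centered Gaussians of variance $q^*$ and correlation $c$. The Hermite expansion gives $\pi_k\ge0$ and $\pi_0\ge\beta$. Infinitely many $\pi_k$ are positive, since $\phi$ is not a polynomial. Also $F(1)\le1$, with equality exactly when $\rho=1$.

Let $c^*$ be the smallest fixed point of $F$ in $[0,1]$, and set
$$\chi_1=F'(1),\qquad \chi_c=F'(c^*)=e^{-1/\xi_c}.$$
For $\rho=1$ the network is *ordered*, *critical* or *chaotic* according as $\chi_1<1$, $\chi_1=1$ or $\chi_1>1$. By strict convexity, $c^*=1$ exactly for ordered and critical networks, and $\xi_c=\infty$ exactly for critical ones.

The tangent kernel (Jacot et al., 2018) is $\Theta(x,x')=\Theta_L(c(x,x'))$, where
$$\Theta_L(c)=q^*\sum_{l=0}^Lc_l\prod_{j=l}^{L-1}F'(c_j). \tag{2}$$

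The data law $\mu$ is a probability measure on the sphere of *dimension* $d\ge0$. This means that $\mu(B(x,s))$ lies between two positive constant multiples of $s^d$ for all $x$ in the support and $0<s\le1$. Uniform measures on compact $d$-dimensional submanifolds qualify, and a finite training set has $d=0$. The target $Y\in L^2(\mu)$ is any nonconstant function. Norms and inner products of functions are those of $L^2(\mu)$.

Each SGD step draws an independent $x_t\sim\mu$ and fresh masks. It then takes a gradient step of size $\eta$ on $\frac12(f_\theta(x_t)-Y(x_t))^2$ in all parameters. As in Xiao et al., we study the mean predictor $f_t$, the limit as $N\to\infty$ of the output averaged over initialization and masks. It satisfies (Appendix 7.8)
$$f_0=0,\qquad f_{t+1}=f_t-\eta\,\bigl(f_t(x_t)-Y(x_t)\bigr)\,\Theta(x_t,\cdot). \tag{3}$$
The same recursion describes a single *centered* network $f_\theta-f_{\theta_0}$ (Chizat et al., 2019), with the same masks in both terms. Fix $0<\varepsilon<\operatorname{Var}Y$ and define the training time
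$$T(L)=\min\{t:\ \mathbb E\|f_t-Y\|^2\le\varepsilon\text{ for some }\eta>0\}.$$

The hyperparameters $(\sigma_w,\sigma_b,\rho)$ range over a compact set $\mathcal P\subset(0,\infty)^2\times(0,1]$. Hence $\beta\in[\beta_0,1-\beta_0]$ for some $\beta_0>0$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\phi,\mathcal P,\mu,Y,\varepsilon$. In statements *at fixed hyperparameters* they may also depend on $(\sigma_w,\sigma_b,\rho,q^*)$. They never depend on $L$ or $N$.

## 3 Uniform Estimates and Depth Scales

By (1) and (2), $\Theta_L$ is a power series with nonnegative coefficients. We separate the part that does not depend on the inputs:
$$A=\Theta_L(0),\qquad K_L(c)=\Theta_L(c)-A=\sum_{k\ge1}a_kc^k .$$
The kernel $K(x,x')=K_L(c(x,x'))$ is positive semidefinite. Put
$$\ell=\min(L,\xi_c),\qquad w=\ell(1-c),$$
and, when $\chi_1>1$,
$$r=\frac1{\xi_c\log\chi_1},\qquad v=w+\chi_1^{-L}.$$

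**Theorem 1.** We have $A\asymp\ell$. For $c\in[\beta_0,1]$ the following hold.

(a) For ordered and critical networks, and at fixed hyperparameters with $\rho<1$,
$$K_L(c)\asymp\frac{Le^{-L/\xi_c}}{1+w}. \tag{4}$$

(b) At fixed chaotic hyperparameters,
$$K_L(c)\asymp e^{-L/\xi_c}\,v^{-r}\,(L+v^{-1}). \tag{5}$$
Moreover $r=1+O(1/\xi_c)$ in the chaotic phase as $\xi_c\to\infty$.

(c) For every $\bar r>1$ there is $\xi_0$ such that, for all hyperparameters in $\mathcal P$ with $\xi_c\ge\xi_0$,
$$\frac{Le^{-L/\xi_c}}{1+w}\lesssim K_L(c)\lesssim Le^{-L/\xi_c}\bigl(w^{-1}+w^{-\bar r-1}\bigr),\qquad K_L(c)\lesssim\ell\,(1+w^{-1}). \tag{6}$$
The constants here may depend on $\bar r$.

The proof is in Appendices 7.1 and 7.2. For a fixed pair of distinct inputs, (5) decays on the scale $\xi_c$. As the inputs approach each other it grows like a power of their inverse distance, up to a peak of height $\chi_1^L$ and radius $\chi_1^{-L/2}$. The mass of this peak under $\mu$ is what brings the dimension into the problem.

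### 3.1 Dropout

At a fixed dropout rate, (4) has no peak, even when gradients explode. SGD compares gradients computed under independent masks, and such masks pull the correlation away from one in a single layer. This happens even when the same training input is drawn twice. Part (c) covers the crossover in which the dropout rate and the distance from criticality vanish together.

## 4 Stochastic Gradient Descent

With $x$ ranging over the support of $\mu$, define
$$\lambda=\sup_x\int|K(x,\cdot)|\,d\mu,\qquad \nu=\sup_x\|K(x,\cdot)\|^2,\qquad \nu_-=\inf_x\|K(x,\cdot)\|^2 .$$

**Proposition 2.** Uniformly over $\mathcal P$,
$$1+\frac A\lambda+\frac{\nu_-}{\lambda^2}\ \lesssim\ T(L)\ \lesssim\ \frac A\lambda+\frac\nu{\lambda^2}. \tag{7}$$

The proof is in Appendices 7.3–7.5. Informally, learning a nonconstant function takes $1/(\eta\lambda)$ steps. Stability of the constant mode requires $\eta\lesssim1/A$, and control of sampling noise requires $\eta\lesssim\lambda/\nu$. There is no separate condition on $\eta\,\Theta(x,x)$: a step may overshoot enormously at $x_t$, provided the affected neighborhood has little mass.

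## 5 Trainability Results

For a chaotic network define two dimensions,
$$d_1=2+2r,\qquad d_2=4+2r .$$

**Theorem 3.**

(a) At fixed hyperparameters, $T(L)$ has the following order.

| Network | Data | $T(L)\asymp$ |
|---|---|---|
| ordered | any $d$ | $L^{-1}e^{L/\xi_c}$ |
| dropout, any $\sigma_w$ | any $d$ | $L^{-1}e^{L/\xi_c}$ |
| critical | $d\ne2$ | $L^{\min(1,\,d/2)}$ |
| critical | $d=2$ | $L/\log L$ |
| chaotic | $d<d_1$ | $\chi_1^{Ld/2}$ |
| chaotic | $d_1\le d<d_2$ | $L^{-2}e^{L/\xi_c}\chi_1^{L(d_2-d)/2}$ |
| chaotic | $d\ge d_2$ | $L^{-1}e^{L/\xi_c}$ |

(b) If $d>6$, there is $\xi_0$ such that
$$T(L)\asymp\frac{\min(L,\xi_c)^2}{L}\,e^{L/\xi_c} \tag{8}$$
uniformly over all $L\ge2$ and all hyperparameters in $\mathcal P$ with $\xi_0\le\xi_c\le\infty$.

(c) In (a) and (b), a single centered network of any width $N\ge e^{CL}$ attains squared error at most $\varepsilon$, with probability at least $1-\varepsilon$, in a number of steps of the stated order.

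Parts (a) and (b) are proved in Appendix 7.6, and part (c) in Appendix 7.8.

Solving (8) for $L$ gives the largest depth trainable in $t\ge C\xi_c$ steps:
$$L_{\max}=\xi_c\Bigl(\log\frac t{\xi_c}+\log\log\frac t{\xi_c}+O(1)\Bigr).$$
The trainable depth is therefore a slowly varying multiple of $\xi_c$ on both sides of the transition and under dropout. The data and the target affect only the $O(1)$ term. Schoenholz et al. observed a multiple near six. Our result shows that the multiple grows with the training budget, and does not fix its value at their sizes.

In the chaotic phase, the exponent $\lim L^{-1}\log T(L)$ is piecewise linear in $d$. It rises from $0$ to $1/\xi_*$ on $[0,d_1]$, falls to $1/\xi_c$ on $[d_1,d_2]$, and is constant afterwards. At the edge of chaos $r\to1$, so $d_1\to4$ and $d_2\to6$. For $d<6$, the ratio of the exponent to $1/\xi_c$ then tends to $\min(d/2,\,4-d/2)$. Hence the number six in (b) cannot be lowered.

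## 6 Discussion

The correlation depth scale fixes the cost of SGD, up to constants, in the ordered phase, under dropout, and in the chaotic phase for data of high dimension. Finite training sets in the chaotic phase lie at the other extreme, $d=0$, where the cost is bounded. The proposal of Schoenholz et al. and the findings of Xiao et al. are thus two ends of one family.

The results have limits. They concern squared loss, batch size one and a constant learning rate. They apply to the mean predictor or a centered network, since an uncentered network also carries its random initial function. The lower bounds take the width to infinity first, as mean field theory does, and do not exclude faster training through feature learning in narrower networks. The width in Theorem 3(c) is polynomial in $T(L)$ whenever $T(L)$ is exponential, but we do not expect it to be optimal near criticality.

## 7 Appendix

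### 7.1 Slope of the iterated correlation map

Write $\mathcal I=[\beta_0/2,1]$ and
$$\gamma=1/\xi_c,\quad \delta=1-c,\quad D_l=\frac{dc_l}{dc},\quad \ell_l=\sum_{j=0}^l\chi_c^j,\quad m(c)=\frac{F(c)-c^*}{c-c^*},$$
with $m(c^*)=\chi_c$. For a small constant $\kappa_0$, call $c\in\mathcal I$ a *bulk* point if $c\le c^*+\kappa_0\gamma$, and a *peak* point otherwise.

**Result:**

We have $1-c^*\lesssim\gamma\lesssim1$. For bulk points and $0\le l\le L$,
$$D_l\asymp\chi_c^l\,(1+\delta\ell_l)^{-2}. \tag{9}$$
For a peak point, let $n$ count the indices $0\le l<L$ for which $c_l$ is a peak point. Then
$$D_l\asymp\chi_1^{\min(l,n)}\chi_c^{(l-n)_+},\qquad n\,(1-m(1))\lesssim1,\qquad \delta\chi_1^n\lesssim\gamma. \tag{10}$$
If the network is chaotic and $n<L$, then $\delta\chi_1^n\asymp\gamma$.

**Derivation:**

The map $F$ preserves $\mathcal I$. Gaussian integration by parts gives
$$F^{(j)}=\sigma_w^2(q^*)^{j-1}\mathbb E\phi^{(j)}(u_1)\phi^{(j)}(u_2),\qquad j=1,2,3.$$
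Together with (1) and compactness, this shows $F'\asymp F''\asymp1$ and $0\le F'''\lesssim1$ on $\mathcal I$. Hence $m\asymp m'\asymp1$, $\gamma\lesssim1$, $1-\chi_c\asymp\gamma$ and $\ell_l\asymp\min(l+1,\xi_c)$.

If $c^*<1$, then $m(1)\le1$, with equality exactly when $\rho=1$. Since $m(1)-\chi_c\asymp1-c^*$, we get $1-c^*\lesssim\gamma$, and $1-c^*\asymp\gamma$ in the chaotic phase. Choose $\kappa_0$ so that $m\le e^{-\gamma/2}$ on the bulk, and so that $1-c^*\ge2\kappa_0\gamma$ in the chaotic phase.

*Points $c<c^*$.* Let $s_l=c^*-c_l>0$, so that $s_{l+1}=m(c_l)s_l$. Then
$$\frac{\chi_c}{s_{l+1}}-\frac1{s_l}=\frac{\chi_c-m(c_l)}{m(c_l)s_l}\asymp1 .$$
Multiplying by $\chi_c^l$ and summing gives
$$s_l\asymp\frac{\chi_c^ls_0}{1+s_0\ell_l}\lesssim\frac1{l+1}.$$
Taylor expansion at $c^*$ gives $\chi_cF'(c_l)=m(c_l)^2e^{O(s_l^2)}$, because the linear terms agree. As $\sum s_l^2\lesssim1$, we obtain $D_l\asymp\chi_c^{-l}(s_l/s_0)^2$. This is (9), since $(\delta-s_0)\ell_l=(1-c^*)\ell_l\lesssim1$.

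*Bulk points $c\ge c^*$.* Here $0\le c_l-c^*\le\kappa_0\gamma e^{-\gamma l/2}$, so $\sum(c_l-c^*)\lesssim1$ and $D_l\asymp\chi_c^l$. This is (9), since $\delta\ell_l\lesssim1$.

*Peak points.* The orbit is nonincreasing and stays above $c^*$. With $\delta_l=1-c_l$, for $l<n$ we have
$$\delta_{l+1}-\delta_l=(c_l-c^*)(1-m(c_l))\gtrsim\gamma\,\bigl[(1-m(1))+\delta_l\bigr].$$
Sum over $l<n$ and use $\delta_n\le1-c^*\lesssim\gamma$. This gives $n(1-m(1))+\sum_{l<n}\delta_l\lesssim1$.

Now $F'(c_l)=\chi_1e^{O(\delta_l)}$ gives $D_l\asymp\chi_1^l$ for $l\le n$, and the previous case applies from time $n$ on. Finally,
$$\delta_{l+1}\ge F(1)-F(c_l)=\chi_1\delta_le^{O(\delta_l)},$$
with equality if $\rho=1$. So $\delta\chi_1^n\lesssim\delta_n\lesssim\gamma$. In the chaotic phase with $n<L$ we have $\delta_n\ge\kappa_0\gamma$, and the reverse bound follows.

### 7.2 Profile of the kernel

**Result:**

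Theorem 1 holds. At bulk points, uniformly over $\mathcal P$,
$$\Theta_L'(c)\asymp\frac{L\ell\chi_c^L}{(1+w)^2}, \tag{11}$$
and (4) holds at bulk points $c\ge\beta_0$.

**Derivation:**

From (2),
$$\Theta_{l+1}=q^*c_{l+1}+F'(c_l)\Theta_l,\qquad \Theta_L(c)=\Theta_{L-1}(F(c))+q^*cD_L. \tag{12}$$
Differentiating the first identity gives
$$\frac{\Theta'_{l+1}}{D_{l+1}}=\frac{\Theta_l'}{D_l}+q^*+\frac{F''(c_l)}{F'(c_l)}\Theta_l .$$
On $\mathcal I$ we have $1\lesssim\Theta_l\asymp\Theta_{l+1}$, so
$$\Theta_l\asymp\sum_{j\le l}\frac{D_l}{D_j},\qquad \Theta_L'\asymp D_L\sum_{l\le L}\Theta_l. \tag{13}$$

*The bulk.* Inserting (9) in (13) gives $\Theta_l\asymp\ell_l$. For the lower bound, keep the terms $j\ge l/2$, where $\ell_j\ge\ell_l/2$. Then (11) follows. Since $\pi_0$ is a bulk point, $A=\Theta_{L-1}(\pi_0)\asymp\ell$.

For $c\ge\beta_0$, the integral of (11) from $\beta_0/2$ to $c$ is of order $L\chi_c^L/(1+w)$. By convexity, $0\le K_L(\beta_0/2)\le\Theta_L'(\beta_0/2)\lesssim L\chi_c^L/\ell$. This proves (4) on the bulk.

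*Part (a).* Ordered and critical networks have no peak points. Suppose next that
$$1-m(1)\gtrsim\gamma, \tag{14}$$
which holds at fixed hyperparameters with $\rho<1$. Then (10) gives $n\gamma\lesssim1$. Also $\chi_c\le\chi_1\le\chi_ce^{C\gamma}$, because $1-c^*\lesssim\gamma$. Hence (9) holds at peak points too, and so does (4).

*Upper bounds at peak points.* Suppose instead that $\log\chi_1\asymp\gamma$. Summing geometric series in (10) and (13) gives
$$\Theta_l\lesssim\ell(1+D_l),\qquad \sum_{l\le L}D_l\lesssim\ell\chi_1^n,\qquad D_L\asymp\chi_c^L\chi_1^{n(1+r)}.$$
By (10) and $n\le L$ we have $\chi_1^n\lesssim1/v$. Also $v\lesssim1$. Therefore
$$\Theta_L'\lesssim\ell\chi_c^Lv^{-1-r}(L+\ell/v). \tag{15}$$
Integrate from the edge of the bulk, using $dv=-\ell\,dc$. Together with $K_L\le\Theta_L$, this gives
$$K_L\lesssim\chi_c^Lv^{-r}(L+\ell/v),\qquad K_L\lesssim\ell/v. \tag{16}$$

*Part (b).* At fixed chaotic hyperparameters, $\ell\asymp1$. At peak points $\chi_1^n\asymp1/v$, by Appendix 7.1 if $n<L$ and by $v\ge\chi_1^{-L}$ if $n=L$. Moreover
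$$\sum_{l\le L}\Theta_l\gtrsim L+\Theta_n\gtrsim L+\chi_1^n .$$
So (15) is two-sided. On the bulk $v\asymp1$, and (11) is the same estimate. Integration from $\beta_0/2$ gives (5).

When $c^*<1$, the number $m(1)$ is the average of $F'$ over $[c^*,1]$. The trapezoid rule yields
$$0\le1-m(1)=\tfrac12(\gamma-\log\chi_1)+O(\gamma^2). \tag{17}$$
In the chaotic phase $m(1)=1$, so $r=1+O(\gamma)$.

*Part (c).* Wherever (4) holds, so does (6), because $L\chi_c^L\le\ell$. It remains to treat peak points for small $\gamma$. If $\log\chi_1\le\gamma/\bar r$, then (17) gives (14), and (4) holds. Otherwise (17) gives $1/2\le r<\bar r$, so (16) applies. Since $w\le v\lesssim1$ and $\ell\le L$, it implies both upper bounds in (6). The lower bound follows from $K_L(c)\ge K_L(c^*)\asymp L\chi_c^L$.

### 7.3 Lower bound on the number of steps

We identify kernels with their integral operators on $L^2(\mu)$, and write $\Theta_x=\Theta(x,\cdot)$ and $K_x=K(x,\cdot)$. Schur's test gives $\|K\|\le\lambda$ and $\|\Theta\|\le A+\lambda$. Put $e_t=f_t-Y$ and $S=\mathrm{Id}-\eta\Theta$. Then (3) reads
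$$e_{t+1}=e_t-\eta\,e_t(x_t)\Theta_{x_t}. \tag{18}$$

**Result:**

If $\mathbb E\|e_t\|^2\le\varepsilon$ for some $\eta>0$, then $t\gtrsim1+A/\lambda+\nu_-/\lambda^2$.

**Derivation:**

Let $P$ be the projection onto functions of mean zero. We have $P\Theta_x=PK_x$ and $\|PK_x\|^2\ge\nu_--\lambda^2$. Expanding the square in (18),
$$\mathbb E\|Pe_{s+1}\|^2\ge\mathbb E\|Pe_s\|^2+\bigl[\eta^2(\nu_--\lambda^2)-2\eta\lambda\bigr]\mathbb E\|e_s\|^2 .$$
If the bracket were nonnegative, the risk would never fall below $\operatorname{Var}Y$. Hence
$$\eta(\nu_--\lambda^2)<2\lambda. \tag{19}$$

If $A>3\lambda$, then $\|\Theta_x\|^2\ge(A-\lambda)^2\ge(A+\lambda)(A-3\lambda)$. Expanding without $P$,
$$\mathbb E\|e_{s+1}\|^2\ge\bigl[1+\eta(A+\lambda)\{\eta(A-3\lambda)-2\}\bigr]\mathbb E\|e_s\|^2 .$$
The risk must decrease at some step, so
$$\eta(A-3\lambda)<2. \tag{20}$$
This is trivially true when $A\le3\lambda$.

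Since $\Theta\succeq0$, (20) gives $\|S\|\le1+4\eta\lambda$. Using $\mathbb Ee_s=-S^sY$ and $P\Theta=PK$,
$$\sqrt{\operatorname{Var}Y}-\sqrt\varepsilon\le\|P(\mathbb Ee_t-e_0)\|\le\eta\lambda\sum_{s<t}\|S^sY\|\le\tfrac14\bigl(e^{4\eta\lambda t}-1\bigr)\|Y\| .$$
Thus $t\gtrsim1/(\eta\lambda)$. Combine this with (19), (20) and $t\ge1$.

### 7.4 The kernel detects every target

**Result:**

For every $\varepsilon'>0$ there is $C'$, independent of $L$ and of the hyperparameters in $\mathcal P$, such that for all $g\in L^2(\mu)$,
$$\langle Y,g\rangle^2\le\varepsilon'\|g\|^2+C'\lambda^{-1}\langle g,Kg\rangle. \tag{21}$$

**Derivation:**

Constants in this subsection may depend on $\varepsilon'$. Let $H_k$ have kernel $c(x,x')^k$, and let $G_k$ have kernel $e^{-k\kappa|x-x'|^2}$. For $0\le u\le1$,
$$0\le e^{-ku}-(1-u)^k\le ku^2e^{-ku}\lesssim k^{-1}e^{-ku/2}.$$
Where $c(x,x')<0$, both kernels are exponentially small in $k$, since $c\ge2\beta_0-1$. The dimension assumption and Schur's test now give
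$$\sup_x\int|H_k(x,\cdot)|\,d\mu\lesssim k^{-d/2},\qquad\|H_k-G_k\|\lesssim k^{-d/2-1}. \tag{22}$$

*A single power.* Let $\psi_k$ be the centered Gaussian density on $\mathbb R^{N_0}$ with covariance $\mathrm{Id}/(4k\kappa)$. Then
$$\langle g,G_kg\rangle\asymp k^{-N_0/2}\int_{\mathbb R^{N_0}}|\psi_k*(g\mu)|^2 .$$
Approximate $Y$ in $L^2(\mu)$ by a bounded, uniformly continuous $\tilde Y$ on $\mathbb R^{N_0}$. Let $U$ be the $Mk^{-1/2}$-neighborhood of the support of $\mu$, and put $Y_k=\psi_k*(\tilde Y1_U)$. Choosing first $\tilde Y$ and then $M$, we have $\|Y-Y_k\|^2\le\varepsilon'/4$ for all large $k$.

A maximal $k^{-1/2}$-separated subset of the support has $O(k^{d/2})$ points, so $\operatorname{vol}U\lesssim k^{(d-N_0)/2}$. By Cauchy–Schwarz,
$$\langle Y_k,g\rangle^2=\Bigl(\int_U\tilde Y\;\psi_k*(g\mu)\Bigr)^2\lesssim k^{d/2}\langle g,G_kg\rangle .$$
With (22), there is therefore $k_0$ such that
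$$\langle Y,g\rangle^2\le\varepsilon'\|g\|^2+Ck^{d/2}\langle g,H_kg\rangle\qquad(k\ge k_0). \tag{23}$$

*Summing the powers.* Average (23) with weights proportional to $a_kk^{-d/2}$. Since every $H_k\succeq0$, this gives (21) with $\lambda$ replaced by $\Sigma=\sum_{k\ge k_0}a_kk^{-d/2}$. It remains to show $\lambda\lesssim\Sigma$.

For $j,k\ge1$, the coefficient of $c^k$ in $F(c)^j$ is at least $j\pi_0^{j-1}\pi_k$. The second identity in (12), together with (11), then gives
$$a_k\ge\pi_k\Theta_{L-1}'(\pi_0)\gtrsim\pi_kL\chi_c^L/\ell .$$
The sum $\sum_{k\ge k_0}\pi_kk^{-d/2}$ is positive and continuous in $(\sigma_w,q^*)$, so $\Sigma\gtrsim L\chi_c^L/\ell$. On the other hand,
$$\sum_{k<k_0}a_k\le\beta_0^{-k_0}K_L(\beta_0)\lesssim L\chi_c^L/\ell .$$
By (22), $\lambda\lesssim\sum_{k\ge1}a_kk^{-d/2}\lesssim\Sigma$.

### 7.5 Upper bound on the number of steps

**Result:**

Let $\vartheta=2\eta(A+\lambda)+8\eta^2t\nu$. If $\vartheta\le1/2$, then for any initial function $e_0$ and all $s\le t$, recursion (18) satisfies
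$$\mathbb E\|e_s\|^2\le\|S^se_0\|^2+2\vartheta\|e_0\|^2\le2\|e_0\|^2. \tag{24}$$
Consequently $T(L)\lesssim A/\lambda+\nu/\lambda^2$, and this is achieved with $\vartheta\le1/2$.

**Derivation:**

Here $0\preceq S\preceq\mathrm{Id}$. The functions $\zeta_j=e_j(x_j)\Theta_{x_j}-\Theta e_j$ are martingale differences, so
$$\mathbb E\|e_s\|^2=\|S^se_0\|^2+\eta^2\sum_{j<s}\mathbb E\|S^{s-1-j}\zeta_j\|^2 .$$
Write $\Theta_x=\Theta\mathbf 1+K_x-K\mathbf 1$ and note that $\lambda^2\le\nu$. Then
$$\mathbb E\|S^i\zeta_j\|^2\le\mathbb E\|e_j\|^2\,\sup_x\|S^i\Theta_x\|^2\le\mathbb E\|e_j\|^2\bigl(2\|S^i\Theta\mathbf 1\|^2+8\nu\bigr).$$
The spectral theorem gives $\eta^2\sum_{i\ge0}\|S^i\Theta\mathbf 1\|^2\le\eta\|\Theta\|$. Hence
$$\mathbb E\|e_s\|^2\le\|S^se_0\|^2+\vartheta\max_{j<s}\mathbb E\|e_j\|^2,$$
and (24) follows by induction.

Apply (21) to $g=S^{2t}Y$. We have $\langle Y,g\rangle=\|S^tY\|^2$, $\|g\|\le\|Y\|$ and $\langle g,Kg\rangle\le\langle g,\Theta g\rangle\le\|Y\|^2/(\eta t)$. With $\eta=\tau/(\lambda t)$ this yields
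$$\|S^tY\|^4\le(\varepsilon'+C'/\tau)\|Y\|^2,\qquad \vartheta=\frac{2\tau(1+A/\lambda)+8\tau^2\nu/\lambda^2}{t}.$$
Choose $\varepsilon'$ and then $\tau$ so that the first bound is at most $\varepsilon^2/4$. Take $t$ to be a large constant multiple of $A/\lambda+\nu/\lambda^2$, a quantity that is at least one. Then $\vartheta\le1/2$ and $2\vartheta\|Y\|^2\le\varepsilon/2$, and (24) finishes the proof.

### 7.6 Training times

**Result:**

Parts (a) and (b) of Theorem 3 hold.

**Derivation:**

Recall that $1-c(x,x')\asymp|x-x'|^2$. The lower bounds of Theorem 1 apply to all $x'$ in a ball of fixed radius about $x$. If $c(x,x')<\beta_0$, then $|K_L(c)|\le K_L(|c|)\le K_L(1-\beta_0)$. So the upper bounds of Theorem 1 hold for $|K|$ everywhere.

For $p>0$ and $0<h\le1$, integrating over level sets gives
$$J_p(h):=\int\frac{d\mu(x')}{(|x-x'|^2+h)^p}\asymp\begin{cases}1,&p<d/2,\\ \log(2/h),&p=d/2,\\ h^{d/2-p},&p>d/2.\end{cases}$$
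This is uniform over $x$ in the support, and remains true if the integral is restricted to a fixed ball about $x$. We now apply (7) in each case.

*Ordered networks and dropout.* Here $A\asymp1$, $\lambda\asymp L\chi_c^L$ and $\nu\asymp\lambda^2$. So $T\asymp\chi_c^{-L}/L$.

*Critical networks.* Here $A\asymp L$ and $\lambda\asymp J_1(1/L)$. Since $|K|\lesssim L$, we have $\nu\lesssim A\lambda$. So $T\asymp L/J_1(1/L)$.

*Chaotic networks.* Put $h=\chi_1^{-L}$, so that $\chi_c^L=h^r$. Then $A\asymp1$, and (5) gives
$$\lambda\asymp h^r(LJ_r+J_{r+1})\asymp\begin{cases}h^{d/2-1},&d<d_1,\\ Lh^r,&d\ge d_1,\end{cases}$$
$$\nu\asymp\nu_-\asymp h^{2r}(L^2J_{2r}+J_{2r+2})\asymp\begin{cases}h^{d/2-2},&d<2d_1,\\ L^2h^{2r},&d\ge2d_1.\end{cases}$$
For $d<d_1$ we get $T\asymp h^{-d/2}$. For $d\ge2d_1$ we get $T\asymp h^{-r}/L$. In between,
$$T\asymp\frac{h^{-r}}L\Bigl(1+\frac{h^{(d-d_2)/2}}L\Bigr),$$
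and the second term dominates exactly when $d<d_2$. This proves (a).

*The uniform law.* Since $d>6$, we can choose $\bar r>1$ with $\bar r+2<d/2$. For $1\le p\le\bar r+2$ we have $\int w^{-p}d\mu\lesssim\ell^{-p}\lesssim1/\ell$. Then (6) gives $\lambda\asymp L\chi_c^L/\ell$. Multiplying the two upper bounds in (6) gives
$$K^2\lesssim\ell L\chi_c^L\,(w^{-1}+w^{-\bar r-2}),$$
so $\nu\lesssim L\chi_c^L\asymp A\lambda$. Therefore $T\asymp A/\lambda\asymp\ell^2\chi_c^{-L}/L$, which is (8).

### 7.7 Kernel of a finite network

This subsection adapts the arguments of Arora et al. (2019) and Lee et al. (2019) to independent masks. The symbol $\Gamma$ denotes a bound of the form $e^{CL}$, where $C$ may change between occurrences. The symbol $u$ denotes an input together with its masks.

**Result:**

If $\max_{l\ge1}\|W^l\|\le C$ at initialization, then $|\nabla f_\theta(u)|\le\Gamma$ for all $u$ and all $|\theta-\theta_0|\le\sqrt N$.

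Let $u,u'$ consist of fixed inputs $x,x'$ and independent masks. Outside an event of probability $\Gamma e^{-\sqrt N/C}$, the weight bound holds, and
$$|\nabla f_\theta(u)\cdot\nabla f_{\theta'}(u')-\Theta(x,x')|\le\Gamma(1+R)N^{-1/4} \tag{25}$$
for all $\theta,\theta'$ within distance $R\le\sqrt N$ of $\theta_0$.

**Derivation:**

Each probabilistic estimate below has a failure probability of the stated form. This includes the standard bound on the norms of the Gaussian matrices $W^l$, $l\ge1$.

Let $\Lambda^l=\rho^{-1}\operatorname{diag}(p^{l+1}\odot\phi'(z^l))$. Backpropagation reads
$$g^L=1,\qquad h^l=(W^l)^\top g^l,\qquad g^{l-1}=\Lambda^{l-1}h^l .$$
The gradient has blocks $\sigma_wg^l(y^l)^\top/\sqrt{N_l}$ and $\sigma_bg^l$, which proves the first claim. At initialization,
$$\nabla f(u)\cdot\nabla f(u')=\sum_{l=0}^LQ^l_{12}\;g^l\cdot g'^l, \tag{26}$$
where $Q^l$ is the conditional covariance of $(z_i^l,z_i'^l)$ given $y^l,y'^l$.

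*Forward pass.* By Hoeffding's inequality, $Q^{l+1}$ is within $N^{-1/4}$ of the mean field map applied to $Q^l$. That map is Lipschitz, by Gaussian interpolation. Thus $Q^l_{12}=q^*c_l+O(\Gamma N^{-1/4})$, and the diagonal entries are equally close to $q^*$. In the same way,
$$\sigma_w^2N^{-1}\operatorname{tr}(\Lambda^l\Lambda'^l)=F'(c_l)+O(\Gamma N^{-1/4}).$$

*Backward pass.* Let $\Pi^l$ project onto the span of $y^l,y'^l$. Let $\mathcal H$ be generated by the masks, the biases, $W^0$ and all $W^l\Pi^l$. Gaussian conditioning gives
$$W^l=W^l\Pi^l+\tilde W^l(\mathrm{Id}-\Pi^l),$$
where the $\tilde W^l$ are distributed as the $W^l$ and are independent of each other and of $\mathcal H$. Define $\tilde g^l,\tilde h^l$ by backpropagating through the $\tilde W^l$.

Given $\mathcal H$ and the higher $\tilde W^j$, the coordinate pairs of $(\tilde h^l,\tilde h'^l)$ are independent centered Gaussians. Their covariance is $\sigma_w^2/N$ times the Gram matrix of $\tilde g^l,\tilde g'^l$. Gaussian tails and Bernstein's inequality therefore bound each of the following by $\Gamma N^{-1/4}$:
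$$\|\tilde h^l\|_\infty,\qquad|\Pi^l\tilde h^l|,\qquad|(W^l\Pi^l)^\top\tilde g^l|,\qquad|\tilde g^{l-1}\cdot\tilde g'^{l-1}-F'(c_{l-1})\,\tilde g^l\cdot\tilde g'^l| .$$
For the third quantity with $l<L$, we apply an $\mathcal H$-measurable map of rank at most two to $\tilde h^{l+1}$. For $l=L$ we use that the row $W^L$ is independent of $\Pi^L$.

The identity
$$h^l-\tilde h^l=(W^l)^\top(g^l-\tilde g^l)+(W^l\Pi^l)^\top\tilde g^l-\Pi^l\tilde h^l$$
now gives $|h^l-\tilde h^l|\le\Gamma N^{-1/4}$ by downward induction. With (26) and (2), this proves (25) for $R=0$. It also shows $\|h^l\|_\infty\le\Gamma N^{-1/4}$.

*Moving the parameters.* Let $\Delta$ denote the change from $\theta_0$. Forward induction gives $|\Delta z^l|\le\Gamma R$, and $\|\Delta W^l\|\lesssim R/\sqrt N$ for $l\ge1$. Since $|\Delta\Lambda^{l-1}h^l|\lesssim|\Delta z^{l-1}|\,\|h^l\|_\infty$, we get
$$|\Delta g^{l-1}|\le C|\Delta g^l|+\Gamma RN^{-1/4}.$$
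Hence $|\Delta\nabla f|\le\Gamma RN^{-1/4}$, and (25) follows.

### 7.8 Training a finite network

**Result:**

(i) The mean predictor exists and satisfies (3).

(ii) Suppose $\vartheta\le1/2$, $0<\varepsilon'<1$ and $N\ge(te^L/\varepsilon')^C$. Let $\hat f_t$ be the centered network after $t$ steps on the same samples as $f_t$. There is an event $\mathcal G$, determined by the training run, such that for a fresh input $x\sim\mu$ with fresh masks,
$$\mathbb P(\mathcal G)\ge1-\varepsilon',\qquad\mathbb E\bigl[1_{\mathcal G}(\hat f_t(u)-f_t(x))^2\bigr]\le\varepsilon'.$$

Theorem 3(c) follows from (ii) and Markov's inequality, by using Appendix 7.5 with a smaller fixed error. In every case the required $t$ is at most $e^{CL}$.

**Derivation:**

Let $u_s$ be the sample and masks of step $s$. That step changes the output at $u$ by $-\eta$ times the residual times
$$\int_0^1\nabla f_{\theta_s+\tau(\theta_{s+1}-\theta_s)}(u)\cdot\nabla f_{\theta_s}(u_s)\,d\tau. \tag{27}$$

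(i) Fix $L,t,\eta$ and the inputs. By induction, $|\theta_s-\theta_0|$ and the outputs are bounded by polynomials, independent of $N$, in $\max_{l\ge1}\|W^l\|$ and the initial outputs. These variables have all moments bounded uniformly in $N$. By (25), the quantity (27) converges in probability to $\Theta(x,x_s)$ when $u$ has fresh masks. Uniform integrability lets us take expectations. Since $\mathbb Ef_{\theta_0}=0$, we obtain (3).

(ii) Let $B$ be the strictly lower triangular $t\times t$ matrix with $B_{js}=\eta\Theta(x_j,x_s)$ for $j>s$. The vectors $\mathsf e=(e_s(x_s))_{s<t}$ and $\mathsf y=(Y(x_s))_{s<t}$ satisfy $(\mathrm{Id}+B)\mathsf e=-\mathsf y$.

For $j>s$, the $(j,s)$ entry of $(\mathrm{Id}+B)^{-1}$ is the value $e_j(x_j)$ for recursion (18) started from $e_{s+1}=-\eta\Theta_{x_s}$. By (24), its second moment is at most $4\eta^2(A^2+\nu)\le1$. So, with probability at least $1-\varepsilon'/2$,
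$$\|(\mathrm{Id}+B)^{-1}\|\le M,\qquad|\mathsf y|\le M,\qquad M=Ct/\sqrt{\varepsilon'}.$$
Let $\mathcal G$ be the event that these bounds hold, that the weight bound holds, and that (25) holds for all pairs of distinct training steps. Our condition on $N$ gives $\mathbb P(\mathcal G)\ge1-\varepsilon'$.

Note that $\eta\le1/(4A)\lesssim1$, and put $R=2\eta\Gamma tM^2$. By (27), the residuals $\hat{\mathsf e}$ of the finite network satisfy $(\mathrm{Id}+B+\mathcal E)\hat{\mathsf e}=-\mathsf y$, with $\mathcal E$ strictly lower triangular.

Work on $\mathcal G$, and suppose $\theta_0,\dots,\theta_s$ lie within $R$ of $\theta_0$. Then the leading block of $\mathcal E$ of size $s+1$ has norm at most $t\Gamma(1+R)N^{-1/4}\le1/(2M)$. So the vector of the first $s+1$ residuals has norm at most $2M^2$, and $\theta_{s+1}$ also lies within $R$ of $\theta_0$. By induction this holds throughout training, and $|\hat{\mathsf e}-\mathsf e|\le2M^3\|\mathcal E\|$.

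Finally, sum (27) over the steps at the fresh point $u$. On $\mathcal G$, the difference $|\hat f_t(u)-f_t(x)|$ is always at most $\Gamma(tM)^C$. By (25), it is at most $\Gamma(tM)^CN^{-1/4}$ outside a further event of probability $t\Gamma e^{-\sqrt N/C}$. Taking the exponent in the condition on $N$ large enough proves (ii).
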